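\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\ABS}{\textnormal{$c$-ABSTRACTION}}
\newcommand{\CEX}{\textnormal{COUNTEREX}}

\title{Proving Robust Bounded-Time Abstractions from Simulations:\\ A Short Correctness Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of an attack on a cyberphysical system can be measured by the one-sided Hausdorff distance $D$ from the bounded-time traces of the attacked model to those of the nominal one. Mitra proposed a procedure that compares $D$ with a threshold $c>0$ for Lipschitz ODE models with compact initial sets, given validated simulations and discrepancy functions. His main result states that the procedure is sound and that it terminates if $D<c/2$ or $D>2c$. We show that the two tests in the printed procedure need repair: as they stand, both guarantees can fail. After replacing these tests, we derive both guarantees from a single estimate, which follows from the triangle inequality. The repaired procedure terminates whenever $D\neq c$, and its Lipschitz output mappings need not be identical or injective.
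\end{abstract}

\section{Introduction}
\label{sec:intro}

An attacker who tampers with a braking controller or a power grid changes the differential equations that the plant obeys. To judge the damage, one has to compare everything that the altered plant can do with everything that its designers allowed. Each of these is a continuum of behaviors, while a numerical solver produces only finitely many, and those only approximately. This paper gives a short proof that finitely many are enough, provided that time is bounded, the models are suitably annotated, and the instance is not exactly on the threshold.

\paragraph*{Role of quantitative abstractions}
Fix a time bound $T$, and let $D$ be the supremum, over the traces of a model $A_1$, of the distance to the trace set of a model $A_2$. One calls $A_2$ a \emph{$c$-abstraction} of $A_1$ if $D\le c$. Mitra~\cite{Mitra} studied this relation for Lipschitz ordinary differential equations (ODEs) with compact initial sets, equipped with a validated simulator and with annotations called discrepancy functions. His main result, Theorems~3.3 and~3.4, is a semi-decision procedure with two guarantees.\footnote{All numbering and all comments on~\cite{Mitra} refer to the arXiv version. Its separate result on unbounded-time reachability is not our subject.} First, its answers are correct, and a negative answer comes with a ball of states whose traces are all at distance at least $c$ from those of $A_2$. Second, it terminates if $D<c/2$ or $D>2c$. The two models are assumed to share an output mapping $g$, and the procedure uses constants $L_g,S_g>0$ with
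\begin{equation}
\label{eq:bilip}
S_g|x-u|\le |g(x)-g(u)|\le L_g|x-u| .
\end{equation}
For the same models, simulator and annotations, our contributions are as follows.
\begin{enumerate}[(a)]
\item We keep the refinement loop of that procedure, replace its two tests, and deduce both guarantees from one estimate (Proposition~\ref{prop:main}).
\item The same proof gives termination whenever $D\ne c$. It allows the models to have different state spaces and different Lipschitz output mappings into a common $\R^m$, with no lower bound of the kind in~\eqref{eq:bilip}.
\item We show that some change of the tests is unavoidable. As printed, they can accept wrongly, reject wrongly, and run forever with $D<c/2$ (Section~\ref{sec:repair}). Thus we prove the full guarantees for the repaired procedure; for the printed pseudocode they are false.
\end{enumerate}

Hausdorff distances between trace sets appear in the approximation metrics of Girard and Pappas~\cite{GP07}. The idea of letting one simulation stand for a ball of initial states was developed for safety verification by Girard and Pappas~\cite{GP06}, by Donz\'e and Maler~\cite{DM07}, and by Duggirala, Mitra and Viswanathan~\cite{DMV}, who introduced discrepancy functions. Abstraction is more delicate than safety, because the Hausdorff distance is not monotone under over-approximation of both sets. Mitra~\cite{Mitra} points out this difficulty. Majumdar and Prabhu~\cite{MP} also discuss it, and bound a different distance from reach sets.

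Computable analysis offers another route. For computable models with boxes as initial sets, $D$ is a computable real, since flows of Lipschitz ODEs are computable and maximization over a box preserves computability~\cite{Ko}. These facts underlie the $\delta$-decision procedures of Gao, Avigad and Clarke~\cite{GAC}; see~\cite{Park} for general compact metric spaces. In that setting, decidability for $D\ne c$ is therefore a consequence of known results. We borrow the classical idea behind them, that an extremum can be approximated on a finite net, and apply it directly to the output of the simulator. No theorem from these works or from~\cite{Mitra} is used in our proof.

\subsection{The Simplification}
\label{sec:simpl}

The argument in~\cite{Mitra} inflates each simulation to a pipe of sets in the state space. It must then relate distances between pipes to distances between executions, track the diameters of the pipes, and pass between states and outputs in both directions through~\eqref{eq:bilip}. We instead reduce each simulation to one step function in the output space. Step functions and true traces lie in the same metric space, so the triangle inequality compares them directly, and all the errors add up to one number $r$. Soundness uses the resulting estimate with a margin of $r$, and termination uses it with a margin of $2r$.

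\section{Dynamical Systems}
\label{sec:model}

We use the models of~\cite{Mitra}. Standard notation is collected in Appendix~\ref{app:basics}.

\begin{definition}
An \emph{$(n,m)$-dimensional dynamical system} $A=\langle\Theta,f,g\rangle$ consists of a nonempty compact set $\Theta\subseteq\R^n$ of initial states and Lipschitz mappings $f:\R^n\to\R^n$ and $g:\R^n\to\R^m$.
\end{definition}

Fix $T>0$. For $u\in\R^n$, the \emph{execution} $\xi_u$ is the solution of $\dot\xi=f(\xi)$ with $\xi(0)=u$. The \emph{trace} $\nu_u$ is the function $g\circ\xi_u$ on $[0,T]$.

\paragraph*{Trace metrics}
On all bounded functions $[0,T]\to\R^m$, continuous or not, we use the metric
\[
d(\nu,\nu')=\sup_{t\in[0,T]}|\nu(t)-\nu'(t)| .
\]
For $i=1,2$, let $A_i=\langle\Theta_i,f_i,g_i\rangle$ be an $(n_i,m)$-dimensional system with executions $\xi^i_u$ and traces $\nu^i_u$. Define
\[
h(u)=\inf_{v\in\Theta_2}d(\nu^1_u,\nu^2_v)\quad(u\in\R^{n_1}),
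\qquad
D=\sup_{u\in\Theta_1}h(u).
\]

\begin{definition}
For $c>0$, the system $A_2$ is a \emph{$c$-abstraction of $A_1$ up to time $T$} if $D\le c$.
\end{definition}

\paragraph*{The decision problem}
We are given $A_1$, $A_2$, $T$ and $c$, together with a Lipschitz constant $L_i$ of $g_i$ and a discrepancy function for each $A_i$. The question is whether $D\le c$.

\subsection{Discrepancy Functions}
\label{sec:disc}

The annotation controls how far executions from nearby states can drift apart.

\begin{definition}[\cite{DMV,Mitra}]
A \emph{discrepancy function} for $A$ is a smooth function $V:\R^{2n}\to\R_{\ge0}$, given together with $\alpha,\bar\alpha\in\mathcal K_\infty$ and a uniformly continuous $\beta:\R^{2n}\times\R\to\R_{\ge0}$, such that $\beta(x,u,t)\to0$ as $|x-u|\to0$ and, for all $x,u\in\R^n$ and $t>0$,
\[
\alpha(|x-u|)\le V(x,u)\le\bar\alpha(|x-u|),
\qquad
V(\xi_x(t),\xi_u(t))\le\beta(x,u,t).
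\]
\end{definition}

For a nonempty finite set $X\subseteq\R^n$ and $\delta>0$, put
\[
\omega(X,\delta)=\alpha^{-1}\Bigl(\max\{\beta(x,u,t): x\in X,\ u\in B_\delta(x),\ t\in[0,T]\}\Bigr).
\]
The definition gives, with the case $t=0$ following by continuity,
\begin{equation}
\label{eq:omega}
|\xi_x(t)-\xi_u(t)|\le\omega(X,\delta)
\qquad (x\in X,\ u\in B_\delta(x),\ t\in[0,T]).
\end{equation}
Since $\beta$ is uniformly continuous, $\beta(x,x,t)=0$, and $\alpha^{-1}\in\mathcal K_\infty$, we also have
\begin{equation}
\label{eq:limit}
\omega(X,\delta)\to0\quad\text{as }\delta\to0,\text{ uniformly in }X.
\end{equation}
We write $\omega_i$ for this function when the system is $A_i$.

\section{A Semi-decision Procedure for Abstraction}
\label{sec:algo}

We assume the same two subroutines as~\cite{Mitra}. For a bounded set $S$, the call $\mathit{Partition}(S,\delta)$ returns a finite $X\subseteq S$ such that the balls $B_\delta(x)$, $x\in X$, cover $S$. A validated simulator returns the following data.

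\begin{definition}
\label{def:sim}
An \emph{$(x,T,\epsilon,\tau)$-simulation} of $A$ consists of times $0=t_0<\dots<t_k=T$, with gaps at most $\tau$, and polyhedra $R_1,\dots,R_k$ of diameter at most $\epsilon$, such that $\xi_x(t)\in R_j$ for all $t\in[t_{j-1},t_j]$.
\end{definition}

We keep just one point of each polyhedron.

\begin{definition}
\label{def:sample}
The call $\mathit{Sample}(A,x,\delta)$ takes an $(x,T,\delta,\delta)$-simulation of $A$ and picks any $p_j\in R_j$, for instance a vertex. It returns the step function $s_x$ that equals $g(p_j)$ on $[t_{j-1},t_j)$ and $g(p_k)$ at $T$.
\end{definition}

The distance $d$ between two step functions is a finite maximum, attained at a grid time of one of them. In particular, different simulations may use different time grids.

\begin{algorithm}[ht]
\caption{Deciding $c$-abstraction from step functions.}
\label{alg:main}
\DontPrintSemicolon
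\KwIn{$A_1,A_2$ with discrepancy functions, $L_1,L_2,T,c$, and any $\delta_0>0$}
$\Init\gets\Theta_1$; \ $\delta\gets\delta_0$\;
\While{$\Init\neq\emptyset$}{
  $X_1\gets\mathit{Partition}(\Init,\delta)$; \ $X_2\gets\mathit{Partition}(\Theta_2,\delta)$\;
  $s^i_z\gets\mathit{Sample}(A_i,z,\delta)$ for $i=1,2$ and all $z\in X_i$\;
  $r\gets L_1\bigl(\omega_1(X_1,\delta)+\delta\bigr)+L_2\bigl(\omega_2(X_2,\delta)+\delta\bigr)$\;
  \ForEach{$x\in X_1$}{
    $\hat h(x)\gets\min_{y\in X_2}d(s^1_x,s^2_y)$\;
    \lIf{$\hat h(x)+r\le c$}{$\Init\gets\Init\setminus B_\delta(x)$}
    \lIf{$\hat h(x)-r>c$}{\Return{$(\CEX,x,\delta)$}}
  }
  $\delta\gets\delta/2$\;
}
\Return{$\ABS$}\;
\end{algorithm}

\subsection{Description of the Algorithm}

Algorithm~\ref{alg:main} follows Mitra's loop. The set $\Init$ holds the initial states of $A_1$ that are not yet certified. Each iteration covers it by balls, and each ball is removed, reported as a counterexample, or left for a finer cover. The choice depends on an estimate $\hat h(x)$ of $h$ on the ball, whose accuracy is as follows.

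\begin{proposition}
\label{prop:main}
In every iteration of the while loop, for all $x\in X_1$ and $u\in B_\delta(x)$,
\[
|h(u)-\hat h(x)|\le r .
\]
\end{proposition}

\begin{proof}
Let $z\in X_i$ and $w\in B_\delta(z)$. During the $j$th step of the simulation from $z$, the state $\xi^i_w(t)$ is within $\omega_i(X_i,\delta)$ of $\xi^i_z(t)$ by~\eqref{eq:omega}, and $\xi^i_z(t)$ is within $\delta$ of $p_j$ because both lie in $R_j$. Applying $g_i$ gives $d(\nu^i_w,s^i_z)\le L_i(\omega_i(X_i,\delta)+\delta)$. By the triangle inequality,
\[
\bigl|d(\nu^1_u,\nu^2_v)-d(s^1_x,s^2_y)\bigr|\le r
\qquad\text{whenever } y\in X_2 \text{ and } v\in B_\delta(y).
\]
Every $v\in\Theta_2$ lies in such a ball, so $h(u)\ge\hat h(x)-r$. Choosing $y$ to attain the minimum $\hat h(x)$, and $v=y\in\Theta_2$, gives $h(u)\le\hat h(x)+r$.
\end{proof}

\subsection{Soundness and Termination}

Both theorems concern annotated systems as in Section~\ref{sec:model}, with the subroutines specified above.

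\begin{theorem}
\label{thm:sound}
If Algorithm~\ref{alg:main} returns $\ABS$, then $A_2$ is a $c$-abstraction of $A_1$ up to time $T$. If it returns $(\CEX,x,\delta)$, then $A_2$ is not, and the trace of $A_1$ from any state in $B_\delta(x)$ is at distance greater than $c$ from every trace of $A_2$ that starts in $\Theta_2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:main}, a state $u$ that is removed from $\Init$ with a ball $B_\delta(x)$ satisfies $h(u)\le\hat h(x)+r\le c$. So if $\Init$ becomes empty, then $D\le c$. If $(\CEX,x,\delta)$ is returned, then $h(u)\ge\hat h(x)-r>c$ for all $u\in B_\delta(x)$. Since $x\in\Theta_1$, this also gives $D>c$.
\end{proof}

\begin{theorem}
\label{thm:term}
If $D\ne c$, then Algorithm~\ref{alg:main} terminates, at the latest after the first iteration in which $2r<|D-c|$. In particular, it terminates if $D<c/2$ or $D>2c$.
\end{theorem}

\begin{proof}
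Each iteration halves $\delta$. By~\eqref{eq:limit}, unless the algorithm stops earlier, it reaches an iteration with $2r<|D-c|$. We apply Proposition~\ref{prop:main} to that iteration.

If $D<c$, then every $x\in X_1$ satisfies $\hat h(x)+r\le h(x)+2r\le D+2r<c$. All the balls are removed, and $\Init$ becomes empty.

If $D>c$, choose $u\in\Theta_1$ with $h(u)>c+2r$. Only states with $h\le c$ are ever removed, so $u\in\Init$, and hence $u\in B_\delta(x)$ for some $x\in X_1$. Then $\hat h(x)-r\ge h(u)-2r>c$, so this iteration returns a counterexample.
\end{proof}

As in~\cite{Mitra}, the pseudocode treats set operations and real arithmetic as exact. Exact arithmetic is not essential. One may compute $\hat h(x)$ to within $\delta$ and replace $r$ by any number in $[r+\delta,r+2\delta]$. Proposition~\ref{prop:main} and the limit $r\to0$ remain valid, and the two theorems use nothing else about these numbers.

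\section{Necessity of the Repair}
\label{sec:repair}

The proof is complete. This section explains why it could not be given for the tests printed in~\cite[Algorithm~1]{Mitra}. There, each $R_j$ in the simulation from $x$ is enlarged to
\[
P_j=\{w: V(w,p)\le e_j\text{ for some }p\in R_j\},
\qquad
e_j=\sup_{u\in B_\delta(x),\ t\in[t_{j-1},t_j]}\beta(x,u,t).
\]
The sets $P_j$ form a \emph{pipe}. Its diameter is the largest diameter of a $P_j$, and its distance to another pipe $(P'_j)$ is $\max_j d_H(P_j,P'_j)$. The pipe of $x\in X_1$ undergoes two tests in turn.
\begin{enumerate}[(i)]
\item The ball is removed if the distance to some pipe of $A_2$ is at most $c/L_g$ and both pipes have diameter at most $c/(2L_g)$.
\item Otherwise, it is returned as a counterexample if the distance to every pipe of $A_2$ is at least $c/S_g$ and the pipe of $x$ has diameter at most $c/(2S_g)$.
\end{enumerate}
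If neither test succeeds, the precision parameters are halved.

Consider one-dimensional systems with $f_1=f_2=0$, $\Theta_1=\{0\}$ and $\Theta_2=\{a\}$, where $a>0$, and with exact simulations $R_j=\{x\}$. Let $\varphi(s)=\sqrt{1+s^2}-1$. For any $k_i\ge1$, a discrepancy function for $A_i$ is given by
\begin{equation}
\label{eq:exV}
V(x,u)=\varphi(|x-u|),\qquad \alpha=\bar\alpha=\varphi,\qquad \beta_i(x,u,t)=\varphi(k_i|x-u|).
\end{equation}
Indeed, $V$ is smooth and constant along pairs of executions, and $\beta_i\ge V$ is Lipschitz. The two pipes consist of the intervals $[-k_1\delta,k_1\delta]$ and $[a-k_2\delta,a+k_2\delta]$. The distance from the first to the second is $\max\{0,a+(k_1-k_2)\delta\}$. Take $\delta_0=1$ and $c=8$; for another $\delta_0$, multiply $a$ and $c$ by $\delta_0$.

\paragraph*{Wrong acceptance}
Let $g(x)=x$, $L_g=S_g=1$, $(k_1,k_2)=(1,2)$ and $a=8.5$. In the first iteration the distance is $7.5$ and the diameters are $2$ and $4$. Test~(i) succeeds and $\ABS$ is returned, although $D=8.5>c$.

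\paragraph*{Wrong rejection}
With the same $g$, let $(k_1,k_2)=(2,1)$ and $a=7.5$. The distance is $8.5$ and the first pipe has diameter $4$. Test~(i) fails and test~(ii) returns a counterexample, although $D=7.5<c$.

\paragraph*{Nontermination}
Let $g(x)=\min\{x,4x\}$, so that $L_g=4$ and $S_g=1$, and let $k_1=k_2=1$ and $a=3$. Then $D=3<c/2$. In every iteration the distance is $3$, which lies strictly between $c/L_g=2$ and $c/S_g=8$, so neither test ever succeeds. The termination proof in~\cite{Mitra} assumes $L_g<2S_g$ without loss of generality; this example shows that the assumption is a restriction.

\medskip
In the last example, the mapping $\max\{x,4x\}$ has the same two constants but gives $D=12>c$. Hence no procedure that sees $g$ only through $L_g$ and $S_g$ can have both guarantees. This is why Definition~\ref{def:sample} evaluates the output mapping, which is part of the input in any case.

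\section{Discussions}
\label{sec:dis}

The only instances on which Algorithm~\ref{alg:main} may run forever are those with $D=c$. A standard argument shows that this exception cannot be removed when the dynamics are supplied through simulator programs. For a Turing machine $M$, let $a_M=2^{-k}$ if $M$ halts at step $k$, and $a_M=0$ if it never halts. Take $f_1=0$, $f_2\equiv a_M$, $\Theta_1=\{0\}$, $\Theta_2=\{1\}$, identity outputs and $T=c=1$. Simulations of any accuracy can be computed by running $M$ for finitely many steps, the annotation~\eqref{eq:exV} is valid, and $D=1+a_M$. A sound algorithm that terminated whenever $D=c$ would accept exactly the machines that never halt, which is impossible.

\subsection{Future Research Directions}

\paragraph*{Richer models}
The differential equations enter the proof only through \eqref{eq:omega}, \eqref{eq:limit} and Definition~\ref{def:sim}. For switched systems and systems with inputs, the task is to supply these three ingredients with signals included among the initial data.

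\paragraph*{Cost}
We have made no attempt to economize on simulations, and each iteration compares all pairs in $X_1\times X_2$. Locally computed discrepancy bounds~\cite{FM} and selective refinement of $\Theta_2$ may reduce this work.

\appendix
\section{Basic Definitions and Notations}
\label{app:basics}

We write $|\cdot|$ for the Euclidean norm and $B_\delta(x)$ for the closed ball of radius $\delta$ about $x$. The diameter of a set $P$ is $\sup_{p,q\in P}|p-q|$. The one-sided Hausdorff distance from $P$ to $Q$ is $d_H(P,Q)=\sup_{p\in P}\inf_{q\in Q}|p-q|$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$. It is closed under taking inverses.

\end{document}
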